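# Face Numbers of Hyperplane Arrangements Are Not Log-concave, and Flat Numbers of Graphs Are Not Unimodal

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_k$ be the number of $k$-dimensional faces of a hyperplane arrangement in $\mathbb R^d$. Fukuda, Saito, Tamura and Tokuyama (1991) proved that $(f_k)$ is log-concave for simple arrangements, which left the general case open. We settle it in the negative: for an explicit family of graphic arrangements, $f_1f_3/f_2^2=2^{\Omega(d)}$. Equivalently, face numbers of zonotopes need not be log-concave. Moreover, any fixed number of consecutive ratios $f_{k+1}/f_k$ can be given arbitrary positive exponential growth rates, and log-concavity can fail at distance $\Omega(d)$ from both ends of the sequence. The proofs count the faces of a lifted arrangement, by a formula that resembles the facet count in the average-case teaching analysis of Kumar et al. (2020). The same construction shows that Rota's unimodality conjecture for numbers of flats fails for graphs, with arbitrarily many peaks.

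## 1 Introduction

A set of hyperplanes cuts $\mathbb R^d$ into faces of various dimensions. We study how the number of faces varies with the dimension. In general position the face numbers have a closed form, and Fukuda et al. (1991) showed that they are *log-concave*:
$$f_k^2\ge f_{k-1}f_{k+1}.$$
For arbitrary arrangements they obtained linear inequalities between consecutive face numbers. To our knowledge, log-concavity in this generality has been neither proved nor refuted.

Ratios of consecutive face numbers also arise in machine teaching. Kumar, Singla, Yue and Chen (2020) observe that the teaching set of a region is its set of facets, so the average teaching complexity is $2f_{d-1}/f_d$. They evaluate this ratio by counting facets as the regions that the arrangement induces on each hyperplane.

A similar ratio exists in every dimension. It shows that a large violation of log-concavity must come from the way hyperplanes meet along faces (§3). We also give an exact count for a *lifting* operation that makes chosen hyperplanes expensive for a face to lie on. Our results are as follows.

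- Log-concavity fails by a factor $2^{\Omega(d)}$, even for series-parallel graphs. One explicit counterexample has 91 hyperplanes in $\mathbb R^{46}$ (§4.2).
- The ratios $f_2/f_1,\dots,f_{m+1}/f_m$ can occur in any order. Violations also occur far from both ends of the sequence (§4.3).
- The numbers $W_k$ of $k$-dimensional flats of a graphic arrangement can have arbitrarily many peaks (§5).

| Sequence | Arrangement | Behavior | Source |
|---|---|---|---|
| Faces | simple | log-concave | Fukuda et al. (1991) |
| Faces | graphic | $f_1f_3/f_2^2=2^{\Omega(d)}$ | Theorem 1 |
| Faces | real | prescribed initial ratios | Theorem 2 |
| Faces | graphic | violation far from both ends | Theorem 3 |
| Flats | graphic | arbitrarily many peaks | Theorem 4 |

*Table 1: The known case and our counterexamples.*

We do not decide whether face numbers are always unimodal.

## 2 Related Work

**Face numbers of arrangements.** Counting faces flat by flat is classical (Zaslavsky, 1975). Fukuda et al. (1991) proved that a $k$-face has fewer than $2k$ facets on average. Kumar et al. (2020) gave exact counts of regions and facets in relaxed general position, together with the teaching interpretation. General polytopes can have non-unimodal face numbers (Björner, 1981), but those examples are not zonotopes.

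**Whitney numbers.** The absolute values of the coefficients of the characteristic polynomial are log-concave (Adiprasito, Huh and Katz, 2018). For the numbers of flats, Rota (1971) conjectured unimodality and Mason (1972) conjectured log-concavity. Huh and Wang (2017) proved monotonicity up to the middle rank for representable matroids.

The closest work consists of two 2026 preprints, which we cite from memory. Larson disproved log-concavity of flat numbers using generalized theta graphs. The base graph in Theorem 1 is also of this type. Divoux, Lowen and Wang then disproved unimodality using Whittle's $q$-lift over finite fields. We know of no earlier non-unimodal example that is graphic or real. Results on flats do not transfer directly to faces, because each flat contributes all the regions induced on it.

**Encoding independent sets.** Three ingredients of our constructions have appeared elsewhere. Abdolazimi, Lindberg and Oveis Gharan (2023) encode independent sets in the matroid of a graph with an added apex. Alavi, Malde, Schwenk and Erdős (1987) use joins of graphs to obtain irregular independence sequences. Dyer, Frieze and Jerrum (2002) exploit the competition between the two sides of a random bipartite graph.

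## 3 Faces and Flats of an Arrangement: A General Model

**Faces as induced regions.** Let $\mathcal H$ be a set of $n$ hyperplanes $h=\ker\ell_h$ in $\mathbb R^d$ whose intersection is $\{0\}$. A *flat* is an intersection of some of them, with $\mathbb R^d$ as the empty intersection. A *face* is the set of all points $z$ with a given sign vector $(\operatorname{sgn}\ell_h(z))_h$, when this set is nonempty.

Let $r(X)$ be the number of regions into which the flat $X$ is cut by the hyperplanes not containing it. Every face is such a region of exactly one flat, namely its span. Hence
$$f_k=\sum_{\dim X=k}r(X),\qquad W_k=\sum_{\dim X=k}1. \tag{1}$$

For $k\ge1$, the number $f_k$ also counts the $(k-1)$-faces of the associated spherical arrangement and the $(d-k)$-faces of the zonotope $\sum_h[-\ell_h,\ell_h]$. All our face counterexamples use indices $k\ge1$, so they apply in these settings too.

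**Graphic arrangements.** Given a connected simple graph, choose a root and fix its coordinate at $0$. Every other vertex $v$ has a coordinate $z_v$, and every edge $uv$ gives the hyperplane $z_u=z_v$.

**Example 1 (The book).** Three triangles sharing an edge give seven hyperplanes in $\mathbb R^4$: the *spine* $z=0$, and $x_i=0$ and $x_i=z$ for $i=1,2,3$.

**The teaching ratio.** Let $\tau_k$ be the average number of facets of a $k$-face. This is the average cost of teaching the face within its flat. Let $\sigma_k$ be the average number of $(k+1)$-faces incident to a $k$-face. Counting incidences gives
$$\frac{f_{k+1}}{f_k}=\frac{\sigma_k}{\tau_{k+1}}.$$
Faces are pointed cones, so $\tau_k\ge k$, and $\tau_k\le 2k$ by Fukuda et al. (1991). A large violation of log-concavity therefore requires $\sigma_k\gg\sigma_{k-1}$. In general position this is impossible, since $\sigma_k=2(d-k)$ for $k\ge1$. The following operation introduces the degeneracy that we need.

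**Definition 1 (Lifting).** Give each $h\in\mathcal H$ an integer weight $t_h\ge0$, and put
$$T=\sum_ht_h,\qquad t(X)=\sum_{h\supseteq X}t_h .$$
Introduce a coordinate $y_{h,i}$ for each $h$ and each $1\le i\le t_h$. The *lift* of $\mathcal H$ consists of the following $n+2T$ hyperplanes in $\mathbb R^{d+T}$:
$$\ell_h(z)=0,\qquad y_{h,i}=0,\qquad y_{h,i}=\ell_h(z).$$

The lift of a graphic arrangement is graphic. For each edge $h=uv$, add $t_h$ new vertices adjacent to exactly $u$ and $v$. Such a vertex $w$ corresponds to $y=z_w-z_v$, with $\ell_h=z_u-z_v$.

## 4 Log-concavity of Face Numbers

We first count the faces and flats of a lift exactly. The counterexamples then come from choosing a base arrangement and its weights.

### 4.1 Faces and Flats Induced by Lifting

**Proposition 1 (Exact counts).** *The face and flat numbers of the lift satisfy*
$$\sum_kf_kq^k=\sum_Xr(X)\,q^{\dim X}(1+2q)^{t(X)}(2+3q)^{T-t(X)}, \tag{2}$$
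$$\sum_kW_kq^k=\sum_Xq^{\dim X}(1+q)^{t(X)}(2+q)^{T-t(X)}, \tag{3}$$
*where $X$ ranges over the flats of $\mathcal H$.*

Each new coordinate ranges over a line with two marked points, and these points merge exactly over $h$. Lying on $h$ thus costs a factor of roughly $2^{-t_h}$ in the count of low-dimensional faces. For $0\le k\le d$, define
$$c_k=\min\{t(X):X\text{ is a flat of }\mathcal H,\ \dim X=k\}.$$
This sequence is nonincreasing, since every proper flat lies in a flat of one higher dimension.

**Corollary 1 (Lightest flats).** *For $0\le k\le d$, the lift satisfies*
$$2^{T-c_k}\le f_k\le 3^n\max_{0\le i\le k}\ 2^{T-c_{k-i}}\,2^i\binom Ti .$$

Both statements are proved in Appendix A.

### 4.2 Failure of Log-concavity: $2^{\Omega(d)}$

By Corollary 1, we should look for weights that make $(c_k)$ non-convex. In the book, give the spine weight $0$ and the other six hyperplanes weight $t$. A flat can lie on the spine for free, but each further equation then places it on two weighted hyperplanes at once. Consequently $(c_1,c_2,c_3)=(3t,2t,0)$.

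**Theorem 1 (Main theorem).** *For every integer $t\ge7$, this lift of the book has $12t+7$ hyperplanes in $\mathbb R^{6t+4}$ and satisfies*
$$f_1f_3>\frac{2^t}{70}\,f_2^2 .$$
*In particular, face numbers of hyperplane arrangements and of zonotopes need not be log-concave.*

The underlying graph is obtained from an edge by repeatedly attaching triangles along edges. It is therefore chordal and series-parallel. The proof is in Appendix B.

### 4.3 Pattern and Location of the Violations

The failure is not limited to one inequality.

**Theorem 2 (Prescribed ratios).** *Fix positive reals $\delta_1,\dots,\delta_m$. For integers $s\to\infty$ there are arrangements, with $O(s)$ hyperplanes and dimension $O(s)$, such that*
$$f_{k+1}/f_k=\Theta(2^{\delta_ks})\qquad(1\le k\le m).$$

Thus every pattern of strict log-concavity and strict log-convexity at $k=2,\dots,m$ occurs. The construction reserves a separate group of hyperplanes for each dimension, and charges heavily for mixing groups (Appendix C).

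Enforcing these charges through a sparse random graph gives violations at a linear distance from both ends (Appendix D).

**Theorem 3 (Violations far from the ends).** *There is a constant $C$ such that, for all large $N$, some graphic arrangement of dimension between $4N$ and $CN$ satisfies*
$$f_Nf_{3N}\ge2^Nf_{2N}^2 .$$
*In particular, log-concavity fails at some index strictly between $N$ and $3N$.*

## 5 Connections to Unimodality of Flat Numbers

For a graphic arrangement, $W_k$ counts partitions of the vertex set into $k+1$ connected parts. We say that $(W_k)$ has *at least $m$ peaks* if there are indices $k_1<l_1<k_2<\dots<l_{m-1}<k_m$ with $W_{l_i}<\min(W_{k_i},W_{k_{i+1}})$ for all $i$.

**Theorem 4 (Many peaks).** *For every $m\ge2$ there is a connected simple graph whose flat numbers have at least $m$ peaks. Hence Rota's unimodality conjecture fails for graphic matroids, and so for matroids representable over any given field.*

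Formula (3) has no factor $r(X)$. This lets us balance $m$ mutually exclusive families of flats so that each holds a constant share of the total. We arrange for their typical dimensions to differ by much more than their fluctuations. The proof is in Appendix E.

## 6 Discussion and Conclusion

Average teaching complexity is determined within a factor of two in every dimension of every arrangement. Ratios of consecutive face numbers have no such stability, and log-concavity does not extend beyond simple arrangements to the general case.

Unimodality of face numbers remains open. The proof of Theorem 4 does not carry over, because the hyperplanes that separate the families also change the region counts $r(X)$. It would also be interesting to find the smallest dimension in which log-concavity fails. We have not optimized the value 46.

## Appendix A. Faces and Flats of a Lift: Proofs of Proposition 1 and Corollary 1

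*Proof of Proposition 1.* The lift includes the hyperplanes $\ell_h(z)=0$. The sign vector of $(z,y)$ therefore determines the face $F$ of $\mathcal H$ containing $z$. Fix $F$, let $X$ be its span, and consider one coordinate $y_{h,i}$.

- If $X\not\subseteq h$, the points $0$ and $\ell_h(z)$ are distinct and have the same order for all $z\in F$. They divide the line into two points and three open intervals.
- If $X\subseteq h$, they coincide. They divide the line into one point and two open intervals.

Choose one of these pieces for every new coordinate. Each combination is attained over every $z\in F$, and distinct combinations give distinct sign vectors. The resulting face has dimension $\dim F$ plus the number of chosen intervals. The faces over $F$ thus contribute
$$q^{\dim X}(1+2q)^{t(X)}(2+3q)^{T-t(X)}.$$
Exactly $r(X)$ faces span $X$, which proves (2).

Flats correspond bijectively to the zero patterns of sign vectors. Each flat has the dimension of any face with its zero pattern. Passing to zero patterns identifies all faces spanning $X$, and identifies the open intervals in each new coordinate. The two factors become $1+q$ and $2+q$, which proves (3). ∎

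*Proof of Corollary 1.* A $k$-dimensional flat of weight $c_k$ contributes at least $2^{T-c_k}$ to $f_k$ in (2). For the upper bound, the coefficient of $q^i$ in $(1+2q)^{t(X)}(2+3q)^{T-t(X)}$ is at most $2^{T-t(X)}2^i\binom Ti$. Apply this with $i=k-\dim X$. Finally, $\sum_Xr(X)\le3^n$, since this sum counts the faces of $\mathcal H$. ∎

## Appendix B. The Lifted Book: Proof of Theorem 1

Here $T=6t$, which gives the stated dimension and number of hyperplanes. Put
$$a=(2+3q)^t,\qquad b=(1+2q)^t,\qquad \alpha=2^t.$$
By (2), a face of the book contributes $q$ to the power of its dimension, times a factor for each weighted hyperplane. The factor is $b$ if the hyperplane contains the face and $a$ otherwise.

Over either ray $z\ne0$, each $x_i$ has three intervals and two points, and each point lies on one weighted hyperplane. Over $z=0$, it has two intervals and one point, which lies on both. Hence
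$$\sum_kf_kq^k=2qU^3+V^3,\qquad U=3qa^2+2ab,\qquad V=2qa^2+b^2 .$$
Expanding,
$$U=2\alpha+(3\alpha^2+7t\alpha)q+\cdots,$$
$$V=1+(2\alpha^2+4t)q+(6t\alpha^2+8t^2-4t)q^2+\cdots.$$
All coefficients are nonnegative, so
$$f_1\ge16\alpha^3,\qquad f_3\ge(2\alpha^2)^3=8\alpha^6,$$
while
$$f_2=84\alpha^4+168t\alpha^3+66t\alpha^2+72t^2-12t.$$
For $t\ge7$ we have $168t/\alpha<9.2$ and $66t/\alpha^2+72t^2/\alpha^4<0.1$. Thus $f_2<94\alpha^4$, and
$$\frac{f_1f_3}{f_2^2}>\frac{128\,\alpha}{94^2}>\frac{\alpha}{70}>1 .$$
∎

## Appendix C. Prescribed Ratios: Proof of Theorem 2

**The base arrangement.** Put $\gamma_k=\delta_k+\dots+\delta_m$ and $\gamma_{m+1}=0$. Fix an integer $D\ge m+2+\gamma_1/\min_k\delta_k$, and let $\rho_k=\gamma_k/(D-k)$. For $k\le m$, the inequality $\rho_k\ge\rho_{k+1}$ is equivalent to $\delta_k(D-k)\ge\gamma_k$, so it holds.

Take disjoint sets $V_1,\dots,V_{m+1}$ with $|V_k|=D-k$, and let $V$ be their union. Note that $|V|\ge D$. In $\mathbb R^V$, take the following hyperplanes with real costs:

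- $z_v=0$, of cost $\rho_k$, for each $v\in V_k$;
- $z_v=z_w$, of cost $\gamma_1+1$, whenever $v$ and $w$ lie in different parts.

Call the second kind *heavy*. The cost of a flat is the total cost of the hyperplanes containing it.

**Its cheapest flats.** We claim that, for $1\le k\le m+1$, the least cost of a flat of codimension $D-k$ is $\gamma_k$.

A flat on a heavy hyperplane costs more than $\gamma_k$. Any other flat has the form $\{z:z_v=0\text{ for }v\in S\}$, with $S$ inside a single part $V_j$. If $|S|=D-k$, then $j\le k$, so the cost is $(D-k)\rho_j\ge\gamma_k$. Equality holds for $S=V_k$. This proves the claim.

**A generic section.** Choose a $D$-dimensional subspace $L$ such that
$$\dim(L\cap X)=\max(D-\operatorname{codim}X,\,0)$$
for every flat $X$. A generic subspace has this property. Let $\mathcal H$ be the arrangement induced on $L$, with the same costs.

For $k\ge1$, its $k$-dimensional flats are the sets $L\cap X$ with $\operatorname{codim}X=D-k$. Such a flat lies on $h$ exactly when $X$ does, because otherwise $L\cap X\cap h$ has dimension $k-1$. So the least cost of a $k$-dimensional flat of $\mathcal H$ is $\gamma_k$ for $1\le k\le m+1$. The origin costs at least $\gamma_1+1$.

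**The lift.** Lift $\mathcal H$ with weights $t_h=\lfloor s\cdot\operatorname{cost}(h)\rfloor$. The base does not depend on $s$, so $T=O(s)$ and
$$c_k=s\gamma_k+O(1)\quad(1\le k\le m+1),\qquad c_0\ge s(\gamma_1+1)-O(1).$$
In Corollary 1, the factors $2^i\binom Ti$ are polynomial in $s$, whereas $c_{k-i}-c_k=\Omega(s)$ for $i\ge1$. The term $i=0$ therefore dominates, and $f_k=\Theta(2^{T-s\gamma_k})$ for $1\le k\le m+1$. Dividing consecutive estimates proves the theorem. ∎

## Appendix D. Violations Far from the Ends: Proof of Theorem 3

**A sparse bipartite graph.** For large $N$, there is a bipartite graph $\Gamma$ with sides $|A|=N$ and $|B|=3N$, with at most $2400N$ edges, and with the following property:

> (∗) Any $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge N/8$ and $|B'|\ge7N/8$ are joined by more than $N/8$ edges.

To see this, include each edge independently with probability $400/N$. By Markov's inequality, the edge bound holds with probability at least $1/2$. A fixed pair $(A',B')$ spans at least $43N$ edges in expectation. By the Chernoff bound, it violates (∗) with probability at most $e^{-43N/8}$. There are at most $2^{4N}$ pairs, so (∗) holds with probability $1-o(1)$.

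**The weights.** Join a root to all vertices of $\Gamma$. This gives a graphic arrangement in $\mathbb R^{4N}$ with $n\le2404N$. For an integer $s\ge1$, use weight $0$ on root edges to $A$, weight $s$ on root edges to $B$, and weight $16s$ on edges of $\Gamma$. Then $3Ns\le T\le40000Ns$.

Setting all coordinates in $A$ to zero shows that $c_{3N}=0$. Doing the same for $B$ shows that $c_N\le3Ns$.

We claim that $c_{2N}\ge7Ns/4$. Suppose a flat $X$ of dimension $2N$ has smaller weight. Then it lies on fewer than $N/8$ hyperplanes of $\Gamma$. Since its codimension is $2N$, more than $15N/8$ coordinates vanish on it.

Fewer than $7N/4$ of these coordinates belong to $B$, so more than $N/8$ belong to $A$. At most $N$ belong to $A$, so more than $7N/8$ belong to $B$. Every edge between two vanishing coordinates gives a hyperplane containing $X$. By (∗) there are more than $N/8$ such edges, a contradiction.

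**The face numbers.** For $i\le2N$,
$$2^i\binom Ti\le\left(\frac{eT}{N}\right)^{2N}\le(120000s)^{2N}.$$
Corollary 1 and the monotonicity of $(c_k)$ give
$$f_Nf_{3N}\ge2^{2T-3Ns},\qquad f_{2N}\le3^{2404N}(120000s)^{2N}\,2^{T-7Ns/4}.$$
Therefore
$$\frac{f_Nf_{3N}}{f_{2N}^2}\ge\left(\frac{2^{s/2}}{3^{4808}(120000s)^4}\right)^N.$$
Fix an absolute constant $s$ for which the expression in parentheses is at least $2$. The dimension of the lift is $4N+T=O(N)$.

Log-concavity at all indices strictly between $N$ and $3N$ would imply $f_{2N}^2\ge f_Nf_{3N}$. Hence it fails at one of them. ∎

## Appendix E. Many Peaks: Proof of Theorem 4

Fix $m$. All asymptotic notation refers to $N\to\infty$.

**The construction.** For $1\le j\le m$, put $a_j=j+5$ and $w_j=(2/3)^{a_j}$. Take disjoint sets $V_j$ of size $\lfloor N/\ln(1+w_j)\rfloor$. Their union $V$ has size $\Theta(N)$, and
$$Z_j:=(1+w_j)^{|V_j|}\in[e^N/2,\ e^N].$$

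Let $\Gamma=(V,E)$ be a graph, chosen below, with no edge inside any $V_j$. Join a root to all of $V$. Give weight $a_j$ to the root edges to $V_j$, and weight $s=\lceil N^{1/4}\rceil$ to the edges in $E$. We show that the lift has at least $m$ peaks.

By (3), the dimension $K$ of a uniformly random flat of the lift can be generated in two steps. First choose a base flat $X$ with probability proportional to its *mass* $(2/3)^{t(X)}$. Then set
$$K=\dim X+\operatorname{Bin}\big(t(X),\tfrac12\big)+\operatorname{Bin}\big(T-t(X),\tfrac13\big), \tag{4}$$
where the two binomials are independent given $X$.

A base flat $X$ is determined by two sets. One is the set $S\subseteq V$ of coordinates vanishing on $X$. The other is the set $R$ of edges of $\Gamma-S$ whose hyperplanes contain $X$. The mass of $X$ is
$$w(S)\,\theta^{e(S)+|R|},\qquad\text{where } w(S)=\prod_jw_j^{|S\cap V_j|},\quad\theta=(2/3)^s,$$
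and $e(S)$ is the number of edges of $\Gamma$ inside $S$.

Call $X$ *pure of type $j$* if $S\subseteq V_j$ and $R=\varnothing$. Every subset of $V_j$ gives such a flat, so these flats have total mass $Z_j$. Only the whole space has more than one type.

**Lemma 1.** *The graph $\Gamma$ can be chosen so that $|E|=O(N^{3/2})$ and the flats that are not pure have total mass $o(e^N)$.*

*Proof.* Call $S$ *mixed* if it meets at least two parts, and put
$$M=\sum_{S\text{ mixed}}w(S)\,\theta^{e(S)}.$$
Since $|E|=O(N^2)$, we have $(1+\theta)^{|E|}=1+o(1)$. Summing over $R$, the mass in question is at most
$$me^N\big((1+\theta)^{|E|}-1\big)+(1+\theta)^{|E|}M=o(e^N)+(1+o(1))M .$$

Now include each edge between different parts independently with probability $p=N^{-1/2}$. Choose a constant $\varepsilon>0$ such that $V$ has at most $e^{N/2}$ subsets of size at most $\varepsilon N$. These subsets contribute at most $e^{N/2}$ to $M$.

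Any larger mixed set $S$ has $|S\cap V_j|\ge\varepsilon N/m$ for some $j$, and $S\setminus V_j$ is nonempty. For large $N$ we have $\theta\le1/2$, so
$$\mathbb E\,\theta^{e(S)}\le(1-p/2)^{|S\cap V_j|\,|S\setminus V_j|}\le\eta^{|S\setminus V_j|},\qquad \eta=e^{-\varepsilon\sqrt N/(2m)} .$$
Sum over $j$, over $S\cap V_j$, and over the nonempty set $S\setminus V_j$. This gives
$$\mathbb EM\le e^{N/2}+\sum_jZ_j\big((1+\eta)^{|V|}-1\big)=o(e^N).$$
Also $\mathbb E|E|=O(N^{3/2})$. By Markov's inequality, with probability at least $1/3$ both $M$ and $|E|$ are at most three times their expectations. ∎

**Separating the peaks.** Fix such a graph $\Gamma$. Then $T=O(N^{7/4})$, and for each $j$ the random flat $X$ is pure of type $j$ with probability at least $1/(2m)-o(1)$.

Condition on this event. Each vertex of $V_j$ then belongs to $S$ independently with probability $w_j/(1+w_j)$. Moreover, $\dim X=|V|-|S|$ and $t(X)=a_j|S|$. By (4),
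$$\mathbb E[K\mid S]=|V|+\frac T3+\Big(\frac{a_j}6-1\Big)|S|.$$
So, conditionally on type $j$, the variable $K$ has variance $O(T+N)=O(N^{7/4})$ and mean
$$\mu_j=|V|+\frac T3+\kappa_jN+O(1),\qquad \kappa_j=\frac{j-1}6\cdot\frac{1-e^{-\lambda_j}}{\lambda_j},\qquad\lambda_j=\ln(1+w_j).$$
The numbers $\lambda_j$ decrease with $j$, and $(1-e^{-\lambda})/\lambda$ is positive and decreasing in $\lambda$. Hence $\kappa_1<\dots<\kappa_m$.

Let $I_j=[\mu_j-N^{0.9},\ \mu_j+N^{0.9}]$. By Chebyshev's inequality,
$$\Pr[K\in I_j]\ge \frac1{2m}-o(1).$$
Thus $I_j$ contains an integer $k_j$ with $\Pr[K=k_j]=\Omega(N^{-0.9})$. There are $\Theta(N)$ integers between $I_j$ and $I_{j+1}$, so one of them, $l_j$, has $\Pr[K=l_j]=O(1/N)$.

Since $W_k$ is proportional to $\Pr[K=k]$, for large $N$ we have $W_{l_j}<\min(W_{k_j},W_{k_{j+1}})$ for every $j<m$. The lift is graphic, which completes the proof. ∎
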